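# A Short Proof for the Simplest Case of ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a non-Gaussian variable with a density and finite variance, and let $N$ be an independent standard Gaussian variable. Consider the mutual information of two nonzero linear combinations of $X$ and $N$. We give a short proof that, up to scale and order, $(X,N)$ is its only local minimum of finite value. This is the theorem of Le Trung Kien, who also assumed a continuously differentiable density. Through every other pair of finite mutual information we draw an explicit curve along which the mutual information is strictly midpoint concave. The proof uses only the basic rules of entropy and the inequality $(1+u)/2\geqslant\sqrt u$. No entropy is differentiated.

**AMS Subject Classifications.** Primary 62B10; Secondary 94A17.

**Keywords and phrases.** Independent Component Analysis, mutual information, Shannon entropy, local minimum, concavity.

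## 1. Introduction

Independent Component Analysis (ICA) looks for linear combinations of the data that are as close to independent as possible, and mutual information is a standard criterion for this purpose [1]. The search is usually local, so one would like to know that every local minimum separates the sources. For entropy criteria this can fail when the sources are multimodal [12].

Le Trung Kien [7] showed that mutual information has no false local minimum in the *simplest case of ICA*. Here there are two independent sources: a Gaussian variable $N$, and a non-Gaussian variable $X$ with finite variance and a continuously differentiable density. That proof locates the critical points. It differentiates the entropy to obtain Fisher's information, converts this into a minimum mean square error (mmse), and quotes a formula for the derivative of the mmse. It ends with a differential inequality and a comparison of areas. We know of no other published proof.

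In this paper the critical points play no part. We vary the coefficients of the pair $(aX+bN,\ cX+dN)$ so that their squares move affinely while $ad-bc$ stays fixed. The joint entropy is then constant. Each marginal entropy is either constant or strictly midpoint concave, and this excludes a local minimum unless the pair is already separated.

The concavity we need is closely related to Costa's entropy power inequality [2]. We prove it in full, using Rioul's change of variables [8] and one conditioning step. No entropy power inequality and no lemma of [7] is assumed.

Section 2 fixes the notation and states the Theorem. Section 3 contains two lemmas, and Section 4 proves the Theorem. Section 5 compares the argument with earlier work.

## 2. Information and ICA Problem

**Information.** The entropy of a random variable or vector $V$ with density $f_V$ and finite second moments is $H(V)=-\mathbb E\log f_V(V)$. It lies in $[-\infty,\infty)$, and it is finite if $f_V$ is bounded. We use the standard rules
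$$H(V,W)=H(W)+H(V|W),\qquad H(V|W)\leqslant H(V),$$
with equality in the second for independent variables. We also use the change of variables formulas
$$H(MV)=H(V)+\log|\det M|,\qquad H(T(V))=H(V)+\mathbb E\log T'(V). \tag{1}$$
In the first, $M$ is an invertible matrix. In the second, $V$ is real with finite entropy, $T$ is a $C^1$ function with $T'>0$, and the expectation is assumed to exist.

The mutual information $I(Y_1,Y_2)\in[0,\infty]$ is the relative entropy of the joint law with respect to the product of the marginal laws. It vanishes for independent variables and is unchanged by rescaling either variable. If there is a joint density and the marginal entropies are finite, then
$$I(Y_1,Y_2)=H(Y_1)+H(Y_2)-H(Y_1,Y_2). \tag{2}$$

**ICA Problem.** Let $X$ have a density and finite variance, and let $N$ be an independent standard Gaussian variable. Write $\mathcal L_{(X,N)}$ for their linear span, and $[Y]$ for the set of nonzero multiples of a nonzero $Y\in\mathcal L_{(X,N)}$. These classes form a projective line, with its usual topology. The problem is
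$$\min_{[Y_1],[Y_2]} I(Y_1,Y_2),\qquad Y_1=aX+bN\neq0,\quad Y_2=cX+dN\neq 0. \tag{3}$$
If $ad-bc=0$, the joint law is carried by a line and $I(Y_1,Y_2)=\infty$. Otherwise (1) gives
$$H(Y_1,Y_2)=H(X)+H(N)+\log|ad-bc|. \tag{4}$$

A *local solution* of (3) is a local minimum point, not necessarily strict, at which $I$ is finite. The calculations in [7] tacitly take $H(X)>-\infty$. In that case finiteness at a local minimum is automatic, because $I$ is finite on the dense set $ad-bc\neq0$. We also allow $H(X)=-\infty$. Then $I=\infty$ on an open set, and the points of that set are not counted as solutions.

**Main Result.** The following is the theorem of [7], without the assumption that the density is differentiable.

**Theorem.** *Let $X$ be a non-Gaussian variable with a density and finite variance, and let $N$ be a standard Gaussian variable independent of $X$. Then, up to the order of its two entries, $([X],[N])$ is the unique local solution of (3).*

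## 3. Lemmas

The first lemma is a special case of the Shannon–Stam inequality [9]. The proof is Rioul's [8], which is especially short when one summand is Gaussian.

**Lemma 1.** *Let $A$ be a non-Gaussian variable with finite variance and a bounded, positive, continuous density. Let $Z$ be an independent centered Gaussian variable of positive variance. Then*
$$2H(A+Z)>H(A)+H(Z)+\log2 .$$

*Proof.* Let $G$ be an independent copy of $Z$. Let $T$ be the distribution function of $G$ followed by the inverse of the distribution function of $A$. Then $T$ is $C^1$, $T(G)$ has the law of $A$, and $T'=f_G/(f_A\circ T)>0$. In particular,
$$\mathbb E\log T'(G)=H(A)-H(Z).$$
Since $A$ is not Gaussian, the continuous function $T'$ is not identically $1$.

The Gaussian variables $S=G+Z$ and $D=G-Z$ are independent. For fixed $D$,
$$T(G)+Z=T\Big(\frac{S+D}2\Big)+\frac{S-D}2$$
is a function of $S$ with derivative $(1+T'(G))/2>1/2$. Conditioning on $D$ and using (1), we get
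$$H(A+Z)\geqslant H\big(T(G)+Z\,\big|\,D\big)=H(S)+\mathbb E\log\frac{1+T'(G)}2>H(S)+\frac12\,\mathbb E\log T'(G).$$
The last step is the inequality $(1+u)/2\geqslant\sqrt u$, which is strict for $u\neq1$. Since $H(S)=H(Z)+\frac12\log2$, the lemma follows. $\square$

For $X,N$ as in the Theorem and $x,y>0$, put
$$F(x,y)=H(\sqrt x\,X+\sqrt y\,N).$$
This is finite, because convolution with a Gaussian law produces a bounded, positive, continuous density. The second lemma comes from applying Lemma 1 to a conditional law.

**Lemma 2.** *Let $X,N$ be as in the Theorem. If $v_0,v_1\in(0,\infty)^2$ are not proportional, then*
$$2F\Big(\frac{v_0+v_1}2\Big)>F(v_0)+F(v_1).$$

*Proof.* Write $v_i=(x_i,y_i)$, ordered so that $y_0/x_0<y_1/x_1$, and let $r=\sqrt{x_1/x_0}$. Take centered Gaussian variables $Z,Z'$ of variance $y_1-r^2y_0>0$, with $X,N,Z,Z'$ independent. Set
$$U=\sqrt{x_0}\,X+\sqrt{y_0}\,N,\qquad W=rU+Z'.$$
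Adding the variances of the Gaussian terms gives
$$H(U)=F(v_0),\qquad H(W)=F(v_1),\qquad H\big(\sqrt{1+r^2}\,U+Z\big)=F(v_0+v_1).$$

The variable $U$ is not Gaussian, since otherwise division of characteristic functions would make $X$ Gaussian. Given $W=w$, its density is proportional to $f_U(u)f_Z(w-ru)$. This density is bounded, positive and continuous, and has finite variance. It is not Gaussian, because $\log f_U$ is not a polynomial of degree at most two. We apply Lemma 1 for each $w$ and average, obtaining
$$2H(U+Z\,|\,W)>H(U|W)+H(Z)+\log2. \tag{5}$$
Both sides are finite, since $W$, $(U,W)$ and $(U+Z,W)$ have bounded densities and finite second moments.

It remains to compute the two conditional entropies. First, $H(U,W)=H(U)+H(Z)$, so
$$H(U|W)=F(v_0)+H(Z)-F(v_1).$$
Next, $(U+Z,W)=U\cdot(1,r)+(Z,Z')$, and the law of $(Z,Z')$ is rotation invariant. Rotating $(1,r)$ onto the first axis turns this vector into one distributed as $(\sqrt{1+r^2}\,U+Z,\ Z')$. Hence
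$$H(U+Z\,|\,W)=F(v_0+v_1)+H(Z)-F(v_1).$$
Thus (5) reads $2F(v_0+v_1)-\log2>F(v_0)+F(v_1)$. This is the claim, because $2F(v/2)=2F(v)-\log 2$ by (1). $\square$

## 4. Proof of the Theorem

Since $I\geqslant0$ and $I(X,N)=0$, the pair $([X],[N])$ is a global solution.

Now let $Y_1=aX+bN$ and $Y_2=cX+dN$ have finite mutual information, so that $ad\neq bc$. Suppose that their classes are not $[X]$ and $[N]$ in either order. Call $Y_i$ *mixed* if both its coefficients are nonzero. Then at least one $Y_i$ is mixed.

For $t$ near $0$, put $\alpha=\sqrt{1+tbc}$ and $\beta=\sqrt{1+tad}$, and define
$$Y_1(t)=\alpha aX+\beta bN,\qquad Y_2(t)=\beta cX+\alpha dN. \tag{6}$$
This continuous curve passes through $(Y_1,Y_2)$ at $t=0$. It has three properties.

1. *The determinant is constant:* $\alpha^2ad-\beta^2bc=ad-bc$.

2. *If $Y_i$ is not mixed, then $Y_i(t)=Y_i$.* Indeed, $\beta=1$ if $a$ or $d$ vanishes, and $\alpha=1$ if $b$ or $c$ vanishes.

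3. *If $Y_i$ is mixed, then $H(Y_i(t))+H(Y_i(-t))<2H(Y_i)$ for small $t\ne0$.* Take $i=1$; the case $i=2$ is symmetric. The signs of the coefficients do not affect the entropy, because $N$ is symmetric and $H(-Y)=H(Y)$. So
$$H(Y_1(t))=F(v(t)),\qquad v(t)=\big(a^2(1+tbc),\ b^2(1+tad)\big).$$
The points $v(t)$ and $v(-t)$ have midpoint $v(0)$. They are not proportional, since $ad\neq bc$. Lemma 2 gives the inequality.

Write $I(t)=I(Y_1(t),Y_2(t))$. If $H(X)$ is finite, these three properties together with (2) and (4) give
$$I(t)+I(-t)<2I(0)\qquad\text{for all small }t\neq0. \tag{7}$$

If $H(X)=-\infty$, then (2) and (4) give $I(0)=\infty$ whenever $bd\neq0$. So, after exchanging $Y_1$ and $Y_2$ if necessary, $b=0$ and $Y_2$ is mixed. Then $\alpha=1$ and $Y_1(t)=aX$, whence
$$I(t)=H(Y_2(t))-H(Y_2(t)\,|\,X)=H(Y_2(t))-H(dN).$$
Property 3 again gives (7).

By (7), one of $I(t)$ and $I(-t)$ is smaller than $I(0)$ for every small $t\neq0$. Hence $([Y_1],[Y_2])$ is not a local solution. $\square$

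## 5. Discussion

The curve (6) replaces the whole critical point analysis of [7]. That analysis writes $Y_i=X+t_iN$, distinguishes the signs of $t_1$ and $t_2$, and reduces the problem to an implicitly defined curve with endpoints at infinity. Formula (6) treats all signs together, and it includes the pairs in which one entry is $X$ or $N$. We only compare three values of $I$, so there is no differentiation under an integral sign and no integration by parts to justify. The descent formulation in [7] also follows: the better pair is obtained from $(Y_1,Y_2)$ by a matrix that tends to the identity as $t\to0$.

The non-strict form of Lemma 2 is known. Costa [2] proved that $e^{2F(1,s)}$ is concave in $s$. Hence $e^{2F(x,y)}=x\,e^{2F(1,y/x)}$ is concave, and so is $F$. A recent account of this deduction on the segment $x+y=1$ is in [10, Appendix A]. The short proofs of Costa's theorem by Dembo [4] and Villani [11] differentiate the entropy and estimate Fisher's information. Using them here would bring those tools back, and would also require the case of equality.

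The closest argument we know to our proof of Lemma 2 is due to Courtade [3, Section II.A]. He obtains Costa's inequality by a similar calculation with a noisier observation, but starts from his strengthened entropy power inequality. Here the elementary Lemma 1 is enough, and it gives strictness at once. The rotation that merges two Gaussian observations is a standard device; see [5] and [6, Proposition 2.1]. We have not found the curve (6), or this derivation of Lemma 2 from Lemma 1, in earlier work.
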